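# The Area Required by a Connected Part in Translational Nesting

Claude

*Autonomous unpublished manuscript*

Abstract—**A planner who selects orders for a nest before any layout exists must estimate the area that each part will consume. For nonconvex parts, the areas of the part, of its convex hull, and of its no-fit polygon can all be wrong by unbounded factors. Let $P$ be a bounded planar part with connected interior, and let $\pi\rho$ be the area of the largest origin-centered ellipse in the no-fit region of $P$ with itself. This paper proves that the densest packing of the plane by translates of $P$ uses between $(\sqrt3/2)\rho$ and $3\rho$ units of area per copy. An explicit periodic layout satisfies the upper bound. For a polygon with rational vertices, this gives a polynomial-time 3.47-approximation to the densest translational packing, with no convexity or fatness assumption. When the parts are small compared to the sheet, the estimate also yields nesting decisions that can always be laid out on the predicted number of sheets.**

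Keywords—**Sheet metal nesting, Packing density, No-fit polygon, Approximation algorithms.**

## I. Introduction

A shop that punches blanks from standard sheets must decide which orders to combine into a nest. Herrmann and Delalio [1] observed that this decision comes before the layout. They therefore gave each part a *required area* and predicted the number of sheets by adding these areas. In that model, their heuristic comes within the cost of one sheet of the optimum.

The model does not say how to obtain the required area from the shape of a part. Making the parts small does not settle this, since scaling a part does not change its packing density. Some thin parts stack with almost no waste, while others leave nearly the whole sheet empty. The natural candidate is the following quantity.

*Definition 1:* The required area $\alpha(P)$ of a part $P$ is the least area per copy with which translates of $P$ can be placed in the plane without overlap.

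This paper determines $\alpha(P)$ within a factor of $2\sqrt3<3.47$ for every bounded part with connected interior. The estimate is the size of the largest centered ellipse in the part's no-fit region, so it depends only on how *two* copies interact. We will construct a periodic layout that achieves this factor and, for rational polygons, compute such a layout in polynomial time. We will then apply the estimate to the nesting decision. If $m$ orientations of the part are allowed, the factor becomes $2\sqrt3\,m$. Free rotation is not covered.

For a convex part, some lattice packing is a densest translational packing (Rogers [2]; see also [3]), and for a convex polygon it can be found in linear time [4]. L. Fejes Tóth [5] extended the lattice property to a restricted class of nonconvex parts. Bezdek and Kertész [6] showed that it fails in general; He [7] gives a recent account. Milenkovic [8] computes densest lattice packings of nonconvex polygons, but this does not bound the density of other packings. Packing identical polygons into a polygonal container is NP-hard [9]. For many part types, constant-factor algorithms are known for convex polygons [10, 11], and approximation schemes are known under fatness assumptions [12]. Abrahamsen et al. [13] study star-shaped polygons and reduce the translational problem for general polygons, with a logarithmic loss, to a bin packing problem. To our knowledge, no constant-factor estimate or polynomial-time constant-factor algorithm was known for the translational packing density of an arbitrary connected polygon.

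Three ingredients of the proof are classical. Lemma 1 is a Jordan curve argument whose collinear case is Hopf's theorem on chords [14]. The search through ellipses in Lemma 5 adapts Voronoi's method of neighboring quadratic forms [15]. Lemma 4 uses the Erdős–Debrunner inequality [16].

Section II introduces the estimate through examples. Section III states the main theorem and studies the no-fit region. Section IV constructs the layout and gives the algorithm. Section V returns to the nesting decision, and Section VI lists the questions that remain.

## II. Required Area

A *part* $P$ is the closure of a nonempty, bounded, connected open set in the plane. Let $U$ be its interior. The part may have holes, and its outline includes any inter-part spacing. Two copies overlap if their interiors meet. Thus $P$ and $P+t$ overlap exactly when $t$ lies in the *no-fit region* [17]

$$\Omega=U-U.$$

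This set is open, bounded, and symmetric about the origin, which it contains.

*Definition 2:* The ellipse estimate $\rho(P)$ is the supremum of the product of the two semi-axes, over all open ellipses that are centered at the origin and contained in $\Omega$.

Simpler estimates fail. The thin cross $([-1,1]\times[-\tau,\tau])\cup([-\tau,\tau]\times[-1,1])$ has area less than $8\tau$. Its no-fit region contains $(-1,1)^2$, so its required area is at least 1.

The thin bracket $([0,1]\times[0,\tau])\cup([0,\tau]\times[0,1])$ errs in the other direction. Its convex hull has area at least $1/2$, and its no-fit region has area at least 2. However, it packs along the lattice generated by $(\tau,\tau)$ and $(2,0)$, so its required area is at most $2\tau$.

The ellipse estimate itself needs connectedness. Consider a horizontal row of unit squares with left edges at $0,2,4,\ldots,2N$ and $2N+3$. Within $(-2N,2N)\times(-1,1)$, the only offsets without overlap have first coordinate $\pm1$. Hence $\rho=1$. A half-open $2N\times1$ box contains at most two positions of any packing, so $\alpha\ge N$.

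## III. Problem Formulation

### A. Notation

Call a vector *blocked* if it lies in $\Omega$ and *clear* otherwise. The clear vectors form a closed symmetric set $D$. The zero vector is blocked. Write $x\times y$ for the determinant of two vectors. All ellipses are open and centered at the origin.

A *layout* is a set $Z$ in which the difference of any two distinct points is clear. Its *area per part* is

$$\liminf_{L\to\infty}\frac{4L^2}{|Z\cap[-L,L]^2|},$$

and $\alpha(P)$ is the infimum of this quantity over all layouts.

*Theorem 1:* For every part $P$,

$$\frac{\sqrt3}{2}\,\rho(P)\le\alpha(P)\le3\rho(P).$$

Moreover, some periodic layout has area per part at most $3\rho(P)$.

The lower bound is standard. Take an ellipse in $\Omega$ with semi-axes $\lambda$ and $\mu$, and map it linearly onto the unit disk. Every layout becomes a set with mutual distances at least 1. By Thue's circle packing theorem [3], such a set has at most $2/\sqrt3$ points per unit area. Hence $\alpha\ge(\sqrt3/2)\lambda\mu$, and

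$$\alpha\ge\frac{\sqrt3}{2}\,\rho.\tag{1}$$

A circular part gives equality.

For the upper bound, the definition of $\rho$ supplies only individual clear vectors. These may be isolated interlocking positions, and their sums and differences may be blocked. The rest of this section shows that connectedness restricts which combinations can be blocked.

### B. An Exchange Property

*Lemma 1:* Let the segments $z_0z_2$ and $z_1z_3$ have a common point, and let $z_2-z_0$ be blocked. Suppose that either

1. $z_3-z_1$ is blocked, or
2. $z_3-z_1\in P-P$, and $z_0z_1z_2z_3$ is a strictly convex quadrilateral.

Then one of $z_1-z_0$, $z_2-z_1$, $z_3-z_2$, and $z_0-z_3$ is blocked.

The proof is in the Appendix. In the first case the points may coincide. Taking $z_1=z_3$ shows that, if $y$ is blocked and $x$ lies between $0$ and $y$, then $x$ or $y-x$ is blocked. By induction, *every nonzero integer multiple of a clear vector is clear.*

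*Lemma 2:* Let $y$ and $y'$ be blocked, with $y'\times y>0$. Suppose that $y-y'=x+z$ and

$$y\times x\ge0,\quad y'\times x\ge0,\quad y\times z\ge0,\quad y'\times z\ge0.\tag{2}$$

Then one of $x$, $z$, $y-x$, and $y-z$ is blocked.

*Proof:* Write $x=sy-s'y'$. The four determinants in (2), divided by $y'\times y$, equal $s'$, $s$, $1-s'$, and $1-s$. Thus $s,s'\in[0,1]$. The segment from $0$ to $y$ therefore meets the segment from $x$ to $x+y'=y-z$. Apply Lemma 1. ■

### C. Fans

A pair of vectors $(a,c)$ is *free* if $ia+jc$ is clear for all integers $i,j\ge0$ that are not both zero. Exchanging the vectors or negating both preserves this property. A limit of free pairs is free, because $D$ is closed. If $a\times c\ne0$ and both $(a,c)$ and $(a,-c)$ are free, then $a$ and $c$ generate a lattice layout.

*Definition 3:* A triple $(u,v,w)$ is a fan if $u\times v$, $v\times w$, and $w\times u$ are positive and the pairs $(u,-v)$, $(v,-w)$, and $(w,-u)$ are free.

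A cyclic permutation of a fan is a fan. It is also useful to write a fan as $(a,c,-b)$. Then $a\times c>0$, the vector $b$ lies in the open cone spanned by $a$ and $c$, and the free pairs are $(a,b)$, $(b,c)$, and $(c,-a)$.

*Lemma 3:* Let $a$ and $c$ be clear, with $a\times c>0$. Let $T$ be one of the following sets:

- (A) the positive integer multiples of $a$;
- (B) the nonzero vectors $ia+jb$ with integers $i,j\ge0$, where $(a,c,-b)$ is a fan.

If $t,t'\in T$ satisfy $t'\times t\ge0$, and $k,k'$ are positive integers, then $t+kc$ and $t'-k'c$ are not both blocked.

*Proof:* Every $t\in T$ is clear and has $t\times c>0$. Write $t=ia+jb$ and $t'=i'a+j'b$, with $j=j'=0$ in setting (A). Choose a counterexample that minimizes $k+k'$ and, subject to this, $i+j+i'+j'$. Put $y=t+kc$ and $y'=t'-k'c$. Then

$$y'\times y=t'\times t+k(t'\times c)+k'(t\times c)>0.$$

Let $t^*=\max(i,i')a+\max(j,j')b$. We first show that $t^*+(k-k')c$ is blocked.

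*Case 1: $i\ge i'$ and $j\ge j'$.* Here $t^*=t$. Take $x=(t-t')+kc$ and $z=k'c$. Then $y\times z$ and $y'\times z$ are positive, and

$$y\times x=t'\times t+k(t'\times c)\ge0,\qquad y'\times x=y\times x+k'\big((t-t')\times c\big)\ge0.$$

The vectors $z$ and $y-x=t'$ are clear. So is $x$: either it is a multiple of $c$, or its being blocked would give a smaller counterexample with $t-t'$ in place of $t$. By Lemma 2, $y-z=t^*+(k-k')c$ is blocked.

*Case 2: $i\le i'$ and $j\le j'$.* Here $t^*=t'$. Take $x=(t-t')+k'c$ and $z=kc$. Again $y\times z$ and $y'\times z$ are positive, and

$$y'\times x=t'\times t+k'(t\times c)\ge0,\qquad y\times x=y'\times x+k\big((t'-t)\times c\big)\ge0.$$

The vectors $z$ and $y-z=t$ are clear. So is $-x=(t'-t)-k'c$, either as a multiple of $c$ or by minimality. By Lemma 2, $y-x=t^*+(k-k')c$ is blocked.

*Case 3: neither holds.* This occurs only in setting (B). Since $t'\times t=(i'j-ij')(a\times b)\ge0$, we have $i<i'$ and $j>j'$. Also $i\ge1$, because $y$ is blocked and $(b,c)$ is free. Take

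$$x=-(i'-i)a+k'c,\qquad z=(j-j')b+kc,\qquad t_0=ia+j'b.$$

These three vectors are clear by the definition of a fan, and $y=t_0+z$ and $y'=t_0-x$.

Every nonnegative combination $s$ of $a,b,c$ has $s\times x\ge0$. Thus $y\times x\ge0$ and $y'\times x=t_0\times x\ge0$. Every nonnegative combination $s$ of $-c,a,b$ has $s\times z\ge0$. Thus $y'\times z\ge0$ and $y\times z=t_0\times z\ge0$. By Lemma 2, $y-x=t^*+(k-k')c$ is blocked.

In all three cases, $t^*\in T$, $t'\times t^*\ge0$, and $t^*\times t\ge0$. Because $t^*$ is clear, $k\ne k'$. The new blocked vector can replace $y$ if $k>k'$, and it can replace $y'$ if $k<k'$. Either replacement gives a counterexample with smaller $k+k'$, a contradiction. ■

Setting (A) has the following consequence: *if $a$ and $c$ are clear and not parallel, then $(a,c)$ or $(a,-c)$ is free.*

## IV. An Efficient Layout

This section turns a fan into a layout. It then finds either a small fan or a small lattice layout and shows how to compute them.

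### A. Description

Given a fan $(u,v,w)$ and a rational number $p\in(0,1)$, define the periodic *staircase pattern*

$$Z=\big\{\,iu-\lfloor pi\rfloor(u+v)+j(u+v-2w)\;:\;i,j\in\mathbb Z\,\big\}.\tag{3}$$

Each value of $j$ gives a row. Consecutive points of a row differ by $u$ or by $-v$, and $p$ is the frequency of the second step.

*Lemma 4:* For every fan, there are a cyclic permutation $(u,v,w)$ of it and a rational $p\in(0,1)$ for which (3) is a layout. Its area per part is

$$u\times v+2p\,(v\times w)+2(1-p)(w\times u).\tag{4}$$

*Proof:* Call an integer triple $\xi=(\xi_1,\xi_2,\xi_3)$ blocked if $\xi_1u+\xi_2v+\xi_3w$ is blocked. The fan property says that no nonzero triple with median zero is blocked. Let $B$ be the set of blocked triples with positive median. Then every nonzero blocked triple lies in $B$ or in $-B$.

*Step 1: three inequalities on $B$.* A member of $B$ with $\xi_3<0$ has the form $(i,k,-j)$, and one with $\xi_1<0$ has the form $(-i',k',j')$. Here all six letters denote positive integers.

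Apply Lemma 3(B), with $(a,b,c)=(u,-w,v)$, to the first triple and the negative of the second. It gives $i'j<ij'$, that is,

$$\frac{j}{i+j}<\frac{j'}{i'+j'}.\tag{5}$$

Only finitely many ratios occur on the left. Indeed, the determinant of $iu+kv-jw$ with $v$ equals $i(u\times v)+j(v\times w)$, and it is bounded because $\Omega$ is bounded. The same holds on the right.

Choose a rational $\bar p_2\in(0,1)$ above all left-hand ratios and below all right-hand ratios. Then $\bar p_2\xi_1+(1-\bar p_2)\xi_3\ge0$ on all of $B$. By cyclic symmetry, we obtain rationals $p_h\in(0,1)$, with $\bar p_h=1-p_h$, such that

$$\ell_1=p_1\xi_2+\bar p_1\xi_3,\qquad \ell_2=p_2\xi_3+\bar p_2\xi_1,\qquad \ell_3=p_3\xi_1+\bar p_3\xi_2$$

are nonnegative on $B$.

*Step 2: choosing the permutation.* Put

$$\Delta=p_1p_2p_3+\bar p_1\bar p_2\bar p_3,\qquad \Delta_1=p_2\bar p_3,\qquad \Delta_2=p_3\bar p_1,\qquad \Delta_3=p_1\bar p_2.$$

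These four numbers sum to 1, and the arithmetic–geometric mean inequality gives $\Delta\ge2\sqrt{\Delta_1\Delta_2\Delta_3}$. If some $\Delta_h\ge1/4$, this implies $\Delta\ge\min_h\Delta_h$. Otherwise $\Delta>1/4$, and the same conclusion holds. (This is the Erdős–Debrunner inequality.)

Permute the fan cyclically so that $\Delta\ge\Delta_3$. Expansion shows that

$$\Delta\,(\ell_3+\xi_3)=\bar p_2\bar p_3\,\ell_1+p_1p_3\,\ell_2+(\Delta-\Delta_3)\,\ell_3.$$

Therefore

$$\ell_3(\xi)\ge0\quad\text{and}\quad\ell_3(\xi)+\xi_3\ge0\qquad\text{for all }\xi\in B.\tag{6}$$

*Step 3: the layout.* Let $p=p_3$. The point of (3) with indices $(i,j)$ comes from the triple

$$\big(i+j-\lfloor pi\rfloor,\;\;j-\lfloor pi\rfloor,\;\;-2j\big),$$

at which $\ell_3$ lies in $[j,j+1)$. Let $\xi\ne0$ be the difference of two such triples.

If the triples are in the same row, then $\xi_3=0$ and $|\ell_3(\xi)|<1$. The integers $\xi_1$ and $\xi_2$ are then neither both positive nor both negative. So $\xi$ has median zero and is not blocked.

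Otherwise, we may assume that the row indices differ by $d\ge1$. Then $\xi_3=-2d$ and $d-1<\ell_3(\xi)<d+1$. Hence $\ell_3(\xi)>0$ and $\ell_3(\xi)+\xi_3<0$. By (6), neither $-\xi$ nor $\xi$ lies in $B$, so $\xi$ is not blocked.

Thus the points of (3) are distinct and form a layout. The point with indices $(i,j)$ lies within distance $|u+v|$ of

$$i\big((1-p)u-pv\big)+j(u+v-2w).$$

The area per part is the determinant of this lattice, which is (4). ■

### B. Existence

If two vectors lie on the boundary of an ellipse with semi-axes $\lambda$ and $\mu$, their determinant is at most $\lambda\mu$ in absolute value. A lattice layout with its basis on that boundary therefore has area per part at most $\lambda\mu$. By Lemma 4, a fan on that boundary gives a layout with area per part at most $3\lambda\mu$.

*Lemma 5:* Some ellipse $E\subseteq\Omega$ has on its boundary either a basis of a lattice layout or a fan.

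*Proof:* We first replace $D$ by a discrete subset and then pass to a limit.

Choose $r$ so that every vector of length at least $r$ is clear. For $0<\eta<\rho/16$, choose a symmetric, locally finite set $\Phi\subseteq D$ such that each $t\in D$ is within distance $\eta/(r+|t|)$ of a point of $\Phi$. Call an ellipse *empty* if it misses $\Phi$. An empty ellipse with semi-axes $\lambda\ge\mu$ satisfies

$$\lambda\mu\ge\rho/4\quad\Longrightarrow\quad\lambda\le2r.\tag{7}$$

Otherwise, the point $t$ at distance $\lambda/2$ along its major axis would be clear. The ellipse contains the open disk about $t$ of radius $\mu/2\ge\rho/(16|t|)$, and that disk meets $\Phi$. In particular, (7) shows that empty ellipses have bounded area.

Call a pair $(a,c)$ in $\Phi$ *tight* if $a\times c>0$ and both vectors lie on the boundary of one empty ellipse. To obtain a tight pair, start with the disk whose boundary passes through a shortest vector of $\Phi$. Stretch it perpendicularly to that vector for as long as it remains empty. The stretching must stop, and by local finiteness it stops at a nonparallel vector of $\Phi$.

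If $(a,c)$ is tight, so is $(c,-a)$. If both pairs are free, we have a basis of a lattice layout on an empty ellipse.

Otherwise, fix a tight pair that is not free. Choose a linear function $f$ with $f(x)\ge|x|$ on the cone spanned by this pair. Any non-free tight pair $(a,c)$ in that cone has a blocked combination $y=ia+jc$ with $i,j\ge1$. Then $|a|+|c|\le f(y)$, which is bounded. So there are finitely many such pairs. Choose one, $(a,c)$, whose cone is minimal.

In coordinates $sa+s'c$, the ellipses whose boundaries contain $a$ and $c$ are

$$s^2+2g\,ss'+s'^2<1,\qquad -1<g<1.$$

Their area tends to infinity as $g\to-1$, so there is a least $g$ for which the ellipse is empty. Decreasing $g$ decreases the quadratic form only where $ss'>0$. By local finiteness and symmetry, the boundary of this last empty ellipse contains some $b\in\Phi$ in the open cone of $a$ and $c$.

The pairs $(a,b)$ and $(b,c)$ are tight and have smaller cones, so they are free. The pair $(c,-a)$ is free by Lemma 3(A). Thus $(a,c,-b)$ is a fan on an empty ellipse.

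In either outcome, the final ellipse has $3\lambda\mu\ge\alpha$. By (1), $\lambda\mu>\rho/4$. By (7), both semi-axes lie between $\rho/(8r)$ and $2r$.

Now let $\eta\to0$ along a sequence for which the outcome is the same and the ellipses and vectors converge. The limiting ellipse $E$ misses $D$, since every point of $D$ is a limit of points of the sets $\Phi$. Free pairs remain free in the limit.

In the lattice outcome, the limiting vectors $a,c\in\partial E$ are not parallel, because $a+c$ and $a-c$ are clear and hence nonzero. In the fan outcome, the limit is a fan unless a determinant vanishes, say $u\times v=0$. In that case $v=-u$, because $u,v\in\partial E$ and $u-v$ is clear. Then $(u,w)$ and $(u,-w)$ are both free, which is the lattice outcome again. ■

*Proof of Theorem 1:* The lower bound is (1). The ellipse in Lemma 5 has $\lambda\mu\le\rho$. Its lattice layout, or the staircase layout of its fan, is periodic and has area per part at most $3\rho$. ■

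### C. Implementation

Call a clear vector a *contact* if it lies in $P-P$, so that the two copies touch. The vectors in Lemma 5 are contacts, since $\partial E\subseteq\overline\Omega\subseteq P-P$. For contacts, one test decides whether a pair is free.

*Lemma 6:* If $a$ and $c$ are nonparallel contacts and $a+c$ is clear, then $(a,c)$ is free.

*Proof:* Suppose not, and take a blocked $y=ia+jc$ with $i,j\ge0$ and the least positive $i+j$. Then $i,j\ge1$, and by symmetry we may assume $j\ge2$. Let $x=c+\lfloor i/j\rfloor a$. Since $\lfloor i/j\rfloor+1\le i$, minimality shows that $x$, $x+a$, $y-x$, and $y-x-a$ are clear.

If $j$ divides $i$, then $x$ lies between $0$ and $y$, contradicting the first case of Lemma 1. Otherwise, the segment from $x$ to $x+a$ crosses the segment from $0$ to $y$ at an interior point of both. This contradicts the second case of Lemma 1. ■

The algorithm uses two published facts about problems with a fixed number of variables:

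- First-order statements about real polynomial inequalities of bounded degree with rational coefficients can be decided in polynomial time. If strict inequalities of this kind define a nonempty set, a rational point in it can be found in polynomial time [18].
- Integer linear feasibility can be decided in polynomial time [19].

*Theorem 2:* Fix $\varepsilon>0$. Let $P$ be a polygon with rational vertices and connected interior, possibly with holes. In polynomial time one can compute a rational $\rho'$ with $\rho<\rho'\le(1+\varepsilon)\rho$, and a lattice or staircase layout with rational data whose area per part is at most

$$3\rho'\le2\sqrt3\,(1+\varepsilon)\,\alpha(P).$$

*Proof:* Triangulate $P$. Then $P-P$ is the union of the differences of pairs of triangles, and $\Omega$ is the union of the interiors of these differences. Hence "clear" and "contact" are Boolean combinations of polynomially many rational linear inequalities. The algorithm has three steps.

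1. *Compute $\rho'$ by bisection.* The inequality $\rho>s$ holds exactly when some positive definite quadratic form $Q$ has $\det Q<s^{-2}$ and $Q(t)\ge1$ for all $t\in D$. This statement has five variables.

2. *Search for a lattice basis or a fan.* For a basis, seek contacts $a,c$ with $a\pm c$ clear and $0<a\times c<\rho'$. For a fan, seek contacts $u,v,w$ whose pairwise differences are clear and whose three cyclic determinants lie in $(0,\rho')$.

   One of these systems is feasible by Lemma 5, and every solution has the desired property by Lemma 6. The linear conditions are constant on each face of an arrangement of polynomially many hyperplanes in dimension at most six. Enumerate the faces. Within the rational affine hull of a face, all remaining conditions are strict inequalities, so a rational solution can be found. If it is a basis, stop.

3. *Compute the staircase.* For each cyclic permutation of the fan, find the largest left-hand ratio and the smallest right-hand ratio in (5), using 0 or 1 if there is none. The determinant bound in the proof of Lemma 4 shows that these fractions have polynomial length. Comparing an extreme ratio with a given rational takes polynomially many integer programs in three variables, so bisection determines it exactly. Take the midpoint of the two ratios, select the permutation as in Lemma 4, and return (3).

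All determinants are below $\rho'$, so the area per part is at most $3\rho'$. The last inequality of the theorem follows from (1). ■

## V. The Nesting Decision

Consider the problem of [1] with $n$ orders. Order $j$ needs $q_j$ copies of a part $P_j$ and costs $F_j\ge0$ if it is not nested. A nonempty nest costs $S\ge0$ plus $R>0$ per sheet. The usable region of a sheet is a $W\times H$ rectangle of area $A$.

Suppose that the bounding box of each part is at most $\gamma W\times\gamma H$, where $\gamma<1$. Assign order $j$ the area

$$O_j=\frac{3q_j\,\rho(P_j)}{(1-\gamma)^2}+\frac{\gamma A}{1-\gamma}.$$

Call a plan *separated* if its sheets can be divided into rectangles so that every part lies in one rectangle and no rectangle serves two orders.

*Theorem 3:* Under these assumptions, every set $J$ of orders has a separated translational layout on $\lceil\sum_{j\in J}O_j/A\rceil$ sheets. With these areas, the Simple heuristic of [1] selects a nest that can be produced at a total cost of at most

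$$\frac{2\sqrt3}{(1-\gamma)^2}\,C^*+\Big(1+\frac{n\gamma}{1-\gamma}\Big)R,$$

where $C^*$ is the least cost of a separated translational plan. If the competing plans may use $m$ prescribed orientations of each part, the coefficient of $C^*$ is multiplied by $m$. If they need not be separated, it is multiplied by $n$.

*Proof:* Locate each part by the lower left corner of its bounding box. Let $s_j=3q_j\rho(P_j)/((1-\gamma)H)$. By averaging over translates of the periodic layout of Theorem 1, an $s_j\times(1-\gamma)H$ rectangle can hold at least $q_j$ locations.

Place these rectangles in a row, with a gap of width $\gamma W$ after each one. Divide the row into pieces of width $(1-\gamma)W$. The parts located in one piece fit on one sheet, and the gaps separate the orders. The number of pieces is $\lceil\sum_{j\in J}O_j/A\rceil$.

The Simple heuristic minimizes the relaxed cost

$$C^R(J)=\sum_{j\notin J}F_j+S\cdot[J\ne\emptyset]+\frac RA\sum_{j\in J}O_j$$

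over all $J$ [1]. By the first claim, its nest can be produced for at most $\min_JC^R(J)+R$.

A packing of a rectangle can be repeated periodically. By (1), a rectangle holding $q$ translates of $P_j$ therefore has area at least $(\sqrt3/2)q\rho(P_j)$. If an optimal separated plan nests $J^*$ on $N$ sheets, it follows that

$$\sum_{j\in J^*}3q_j\rho(P_j)\le2\sqrt3\,NA.$$

Substituting this into $C^R(J^*)$ proves the bound. With $m$ orientations, apply the rectangle estimate to each orientation and add. Without separation, apply it to each order on all $N$ sheets and add. ■

A loss of order $n$ against unseparated plans is unavoidable when each part has one area of its own. Consider the square frames

$$P_j=\{x:\;1+(j-1)/n\le\|x\|_\infty\le1+j/n\},\qquad j=1,\ldots,n.$$

Each has required area at least 4, but one copy of every frame fits into a single square of area 16. Any areas that are safe for large single orders thus overestimate the combined nest by a factor of at least $n/4$.

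## VI. Conclusions

For a connected planar part placed by translation, one ellipse determines the required area within a factor of $2\sqrt3$. The factor does not depend on how thin the part is, how many vertices or holes it has, or how its copies interlock. A lattice or staircase layout achieves this factor, and for rational polygons a layout with factor 3.47 can be computed in polynomial time.

Three questions remain open. The lower constant in Theorem 1 is sharp, but we do not know the best upper constant. The period of a staircase is not bounded by our argument, so we have not shown that a lattice layout is always within a constant factor of optimal. Finally, we do not know whether a comparable estimate exists when a part may be rotated freely.

## Appendix

*Proof of Lemma 1:* Indices are taken modulo 4. Suppose that all four vectors $z_{i+1}-z_i$ are clear.

Consider the second case first. Choose unit vectors $\nu_i$ such that $z_i$ is the unique maximizer of $\langle\nu_i,\cdot\rangle$ among the four vertices. These directions are distinct and have the same cyclic order as the vertices. Let $\delta>0$ be the least of the numbers $\langle\nu_i,z_i-z_k\rangle$ with $k\ne i$.

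Because $U$ is open and connected, it contains a polygonal path $\Gamma$ through any prescribed finite subset. Let $\Gamma$ contain two points that differ by $z_2-z_0$. For $i=0,2$, let it also contain a point where $\langle\nu_i,\cdot\rangle$ is within $\delta/2$ of its maximum on $P$. Put

$$K_0=\Gamma+z_0,\qquad K_1=P+z_1,\qquad K_2=\Gamma+z_2,\qquad K_3=P+z_3.$$

The sets $K_0\cup K_2$ and $K_1\cup K_3$ are connected. They are also disjoint, because the open set $U+z_i$ misses $U+z_{i\pm1}$ and hence misses its closure.

Let $K$ be the convex hull of the four sets. By the choice of $\delta$, the maximum of $\langle\nu_i,\cdot\rangle$ on $K$ is attained at some $x_i\in K_i$. Attach to $K_i$ the ray from $x_i$ in direction $\nu_i$. This ray meets $K$ only at $x_i$, and $x_i$ is the nearest point of $K$ to every point of the ray. Since $x_i\ne x_{i+1}$, consecutive rays are disjoint.

The union of $K_0$, $K_2$, and their rays contains a simple polygonal curve that goes to infinity in directions $\nu_0$ and $\nu_2$. This curve separates the plane. Since the four directions alternate, the distant parts of the other two rays lie on opposite sides of it. But $K_1$, $K_3$, and their rays form a connected set that misses the curve. This is a contradiction.

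Now consider the first case. Choose two pairs of points in $U$ with differences $z_2-z_0$ and $z_3-z_1$. Thicken a polygonal path through them to obtain a part $P'\subset U$ that contains them in its interior. The four sides lie outside the compact set $P'-P'\subset\Omega$, while the two diagonals lie in the open no-fit region of $P'$. Both properties survive small changes in the $z_i$.

Two segments with a common point, including segments of length zero, can be perturbed arbitrarily slightly so that they cross transversally at an interior point of both. After this perturbation, the second case applied to $P'$ gives a contradiction. ■
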